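\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper, left=2.5cm, right=2.5cm, top=3cm, bottom=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title{\textbf{The Optimal Rate of the Method of Simultaneous Projections with Variable Weights}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the simultaneous projection method for finitely or countably many intersecting closed and convex subsets of a real Hilbert space. The weights may change arbitrarily from step to step, each of them within a factor $\kappa$. Without any regularity assumption, we prove that the mean square distance from the $k$-th iterate to the sets is $\mathcal O(k^{-\beta})$, where $\beta=4\sqrt\kappa/(1+\sqrt\kappa)^2$, and that this exponent is optimal for every $\kappa>1$. For linear subspaces we obtain the error bound $\mathcal O(k^{-\beta/2})$ on the set of starting points on which fixed weights give $\mathcal O(k^{-1/2})$. The latter rate fails for every $\kappa>1$, even for hyperplanes. When $\kappa$ measures the variation of the proximity functions instead of the individual weights, $k^{-\beta/2}$ is the exact worst-case order of the error.

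\bigskip
\noindent\textbf{Key words and phrases:} Convex feasibility; Last iterate; Rates of convergence; Simultaneous projection method; Variable weights

\bigskip
\noindent\textbf{2020 Mathematics Subject Classification:} 41A25, 41A44, 41A65, 47J25, 90C25.
\end{abstract}

\section{Introduction}

Throughout the paper, $\HH$ is a real Hilbert space and $C_i$, $i=1,\ldots,r$, where $r\in\mathbb Z_+\cup\{\infty\}$, are closed and convex subsets of $\HH$ with a nonempty intersection $C$. To nonnegative weights $\omega=\{\omega_i\}_{i=1}^r$ with sum one there correspond the \emph{simultaneous projection operator} and the \emph{proximity function},
\[
T_\omega(x):=\sum_{i=1}^r\omega_iP_{C_i}(x)\qquad\text{and}\qquad f_\omega(x):=\sum_{i=1}^r\omega_i\,d(x,C_i)^2 .
\]
Our subject is the speed of the method
\begin{equation}\label{method}
x_0\in\HH,\qquad x_{k+1}:=T_{\omega^k}(x_k),\quad k=0,1,\ldots,
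\end{equation}
in which new weights $\omega^k$ may be chosen at every step. We first review what is known for fixed weights and then what is known for variable ones.

\subsection{Related Work}

When the sets are closed linear subspaces, we denote them by $M_i$ and their intersection by $M$. The behavior of the method is then governed by the linear subspace
\begin{equation}\label{Y}
Y_\omega:=\Big\{\sum_{i=1}^r\omega_iy_i\colon y_i\in M_i^\perp,\ \sum_{i=1}^r\omega_i\|y_i\|^2<\infty\Big\}\subset M^\perp,
\end{equation}
which for finitely many positive weights equals $\sum_iM_i^\perp$. The next two theorems, in which $r=\infty$ is allowed and the weights are positive, are due to Reich and Zalas \cite[Theorems 5.2 and 5.4]{RZ21}.

\begin{theorem}[Dichotomy]\label{int:dich}
Either $Y_\omega$ is closed and $T_\omega^k\to P_M$ linearly for every $\omega$, or $Y_\omega$ is not closed and $T_\omega^k\to P_M$ arbitrarily slowly for every $\omega$.
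\end{theorem}

\begin{theorem}[Polynomial Rate]\label{int:poly}
If $x\in Y_\omega$, then $\|T_\omega^k(x)-P_M(x)\|=\mathcal O(k^{-1/2})$.
\end{theorem}

Theorem \ref{int:poly} builds on a result of Borodin and Kopeck\'a \cite{BK} for two subspaces. Its counterpart for cyclic projections is proved in \cite{RZ22}. Note that neither the alternative in Theorem \ref{int:dich} nor the exponent in Theorem \ref{int:poly} depends on the weights, as long as these are kept fixed.

For convex sets the iterates need not converge in norm \cite{Hundal,BMR}, and progress is measured by the proximity function. The basic estimates are classical.

\begin{theorem}[Proximity Function]\label{int:prox}
The iterates \eqref{method} satisfy $\sum_kf_{\omega^k}(x_k)\le d(x_0,C)^2$. If $\omega^k=\omega$ for all $k$, then $f_\omega(x_k)$ is nonincreasing and hence $f_\omega(x_k)\le d(x_0,C)^2/(k+1)$.
\end{theorem}

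Variable weights are a standard feature of projection algorithms; see Aharoni and Censor \cite{AC}, Bauschke and Borwein \cite{BB} and, for countably many sets, Combettes \cite{Combettes}. The rates known to us in this generality require the family of sets to be linearly or H\"older regular \cite{BRZ,BB,BLT}. When the weights vary, the proximity function is no longer monotone along the orbit. Theorem \ref{int:prox} then bounds the best of the first $k$ iterates, but it gives no rate for $x_k$.

Rates for the last iterate have recently been studied for other nonmonotone methods. Zamani and Glineur \cite{ZG} found the exact rate of the subgradient method. Bounds in expectation for stochastic gradient descent, which cover projections chosen at random, are given in \cite{ASSK,DD,SK}. They rely on the randomness of the choice and do not apply to arbitrary weights.

\subsection{Contribution and Organization of the Paper}

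We say that the weights have \emph{oscillation at most} $\kappa\geq1$ if
\begin{equation}\label{osc}
\omega_i^k\le\kappa\,\omega_i^l\qquad\text{for all } i,k,l.
\end{equation}
For finite $r$, the customary assumption $\omega_i^k\ge\delta>0$ gives \eqref{osc} with $\kappa=1/\delta$. Unlike that assumption, \eqref{osc} also makes sense for $r=\infty$. We show that the rate of the method is determined by
\begin{equation}\label{beta}
\beta(\kappa):=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}=1-\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2 .
\end{equation}

After the preliminaries of Section \ref{sec:prelim}, we prove in Section \ref{sec:upper} that \eqref{osc} implies
\[
f_{\omega^{k-1}}(x_k)\le 16\,d(x_0,C)^2\,k^{-\beta(\kappa)}
\]
(Theorem \ref{th:upper}). This bound involves neither the number of the sets nor their geometry. The proof combines the moving reference points of \cite[Lemma 2.1]{ZG} with a Hardy-type inequality whose coefficients vary arbitrarily in $[1,\kappa]$.

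In Section \ref{sec:lower} we prove that the exponent $\beta(\kappa)$ is optimal for every $\kappa>1$ (Theorem \ref{th:lower}). Each larger exponent fails for some finite family of cones, and a single orbit for a countable family rules out all of them at once. In particular, however little the weights are allowed to move, the last iterate can be worse than the best one by a power of $k$. As in performance estimation \cite{DT,THG}, we first prescribe the Gram matrix of the steps and construct the sets afterwards.

In Section \ref{sec:subspaces} we turn to linear subspaces. We extend Theorem \ref{int:poly} to variable weights, with the rate $k^{-\beta(\kappa)/2}$ (Theorem \ref{th:poly}). We then replace \eqref{osc} by a comparison of the proximity functions, and show that this rate is still valid and is attained up to a constant factor (Theorem \ref{th:exact}). Finally, we show that the rate $k^{-1/2}$ fails even for hyperplanes and weights satisfying \eqref{osc} (Theorem \ref{th:hyper}). For subspaces under \eqref{osc} we determine the loss in the exponent only up to an absolute factor, for $\kappa\le2$; see Remark \ref{rem:open}.

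\section{Preliminaries}\label{sec:prelim}

The series defining $T_\omega$ and $f_\omega$ converge absolutely because $\|x-P_{C_i}(x)\|\le d(x,C)$. Each $T_\omega$ is nonexpansive. If the sets are cones, then $T_\omega$ is also positively homogeneous. We need a version of the Fej\'er inequality in which the reference point may lie outside $C$.

\begin{lemma}\label{lem:step}
Let $x,z\in\HH$ and $x^+:=T_\omega(x)$. Then
\begin{equation}\label{step}
\|x^+-z\|^2\le\|x-z\|^2-\sum_{i=1}^r\omega_i\Big(d(x,C_i)^2+d(x^+,C_i)^2-2\,d(x,C_i)\,d(z,C_i)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $p_i:=P_{C_i}(x)$. Since $\langle x-p_i,P_{C_i}(z)-p_i\rangle\le0$, we have $\langle x-p_i,z-p_i\rangle\le d(x,C_i)d(z,C_i)$. Hence
\[
\|p_i-z\|^2\le\|x-z\|^2-d(x,C_i)^2+2\,d(x,C_i)\,d(z,C_i).
\]
Insert this in the identity $\|x^+-z\|^2=\sum_i\omega_i(\|p_i-z\|^2-\|p_i-x^+\|^2)$ and use $\|p_i-x^+\|\ge d(x^+,C_i)$.
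\end{proof}

For linear subspaces we put $Q_\omega:=I-T_\omega$. Then $0\le Q_\omega\le I$ and $f_\omega(x)=\langle Q_\omega x,x\rangle$. Moreover, $Q_\omega=GG^*$, where $G$ is the map $\{y_i\}\mapsto\sum_i\omega_iy_i$ on the weighted $\ell^2$-sum of the spaces $M_i^\perp$. By the polar decomposition,
\begin{equation}\label{range}
Y_\omega=Q_\omega^{1/2}(\HH).
\end{equation}

We also use the following elementary fact. If the Gram matrix of a basis $\{e_j\}$ of a Euclidean space is bounded from below by $cI$, where $c>0$, then every vector $\nu$ satisfies
\begin{equation}\label{gram}
\|\nu\|^2\le c^{-1}\sum\nolimits_j\langle\nu,e_j\rangle^2 .
\end{equation}

\begin{remark}[Completing the Weights]\label{rem:complete}
In Section \ref{sec:lower}, Theorem \ref{th:hyper} and the Appendix we specify weights with sum at most one. The remaining weight is then given to one more set, the whole space. (After adding a dimension, one may use a hyperplane containing the orbit instead.) If the specified weights satisfy \eqref{osc} and their sum never exceeds $1-1/\kappa$, then the remaining weight stays in $[1/\kappa,1]$, so the completed weights satisfy \eqref{osc} too.
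\end{remark}

\begin{remark}[Joining Examples]\label{rem:join}
Suppose that in each of the spaces $\HH_\ell$, $\ell=1,2,\ldots$, we are given finitely many closed convex cones, with weights which satisfy \eqref{osc} and have sum at most $2^{-\ell}(1-1/\kappa)$. Replace each cone $K\subset\HH_\ell$ by the set of all points of $\bigoplus_\ell\HH_\ell$ whose $\ell$-th coordinate lies in $K$, and keep its weights. The result is a countable family with weights satisfying \eqref{osc}. On the $\ell$-th coordinate, the method acts exactly as in the $\ell$-th example. The proximity function is the sum of those of the examples.
\end{remark}

\section{Error Bound for Convex Sets}\label{sec:upper}

The exponent \eqref{beta} comes from the following scalar inequality.

\begin{lemma}\label{lem:hardy}
Let $\kappa\ge1$ and $n\ge0$. There are numbers $1=v_{-1}<v_0<\ldots<v_n$ with
\begin{equation}\label{vn}
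v_n^2\ge\Big(1+\frac{n+1}{8}\Big)^{\beta(\kappa)}
\end{equation}
such that for all $b_{-1},\ldots,b_n\in[1,\kappa]$ and all $d_0,\ldots,d_n\in\mathbb R$, we have
\begin{equation}\label{hardy}
\sum_{k=0}^n\Big((b_kv_k^2+b_{k-1}v_{k-1}^2)\,d_k^2-2b_kv_kd_ky_k\Big)\ge0,
\qquad\text{where } y_k:=\sum_{j=0}^k(v_j-v_{j-1})d_j .
\end{equation}
\end{lemma}

\begin{proof}
Put $S:=\sqrt\kappa$, $\Lambda:=(1+S)^2$ and $\Gamma:=2S+\kappa/2$, so that $\beta:=\beta(\kappa)=4S/\Lambda$. Let $p_n:=2\Gamma$ and, for $0\le k\le n$, define
\[
p_{k-1}:=p_k+\frac\Lambda2\Big(1+\frac{4\Gamma}{p_k}\Big),\qquad
\theta_k:=\frac S{p_k}\in(0,1),\qquad v_k:=\frac{v_{k-1}}{1-\theta_k}.
\]
Then
\[
\log\frac{v_k}{v_{k-1}}\ge\theta_k=\frac\beta2\cdot\frac{p_{k-1}-p_k}{p_k+4\Gamma}\ge\frac\beta2\log\frac{p_{k-1}+4\Gamma}{p_k+4\Gamma}.
\]
Since $p_{-1}\ge p_n+(n+1)\Lambda/2$, this gives $v_n^2\ge(1+(n+1)\Lambda/(12\Gamma))^\beta$. Now \eqref{vn} follows from $8\Lambda-12\Gamma=2(S-2)^2\ge0$.

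The sum in \eqref{hardy} is affine in each $b_k$, so we may assume that every $b_k$ equals $1$ or $\kappa$. Let
\[
W_k:=p_k-\frac{\Lambda b_k}{2(1+\kappa)} .
\]
As $\Lambda\le2(1+\kappa)$ and $p_k\ge\kappa$, we have $0\le W_k\le p_k$. It suffices to show that the $k$-th summand is at least $W_ky_k^2-W_{k-1}y_{k-1}^2$, where $y_{-1}:=0$.

Fix $k$ and write $b:=b_k$, $b':=b_{k-1}$, $\theta:=\theta_k$, $e:=v_kd_k$ and $y:=y_{k-1}$. Then $y_k=y+\theta e$, and the difference of the two expressions equals $Xe^2-2Yey+Zy^2$, where
\[
X=b(1-2\theta)+b'(1-\theta)^2-W_k\theta^2,\qquad Y=b+W_k\theta,\qquad Z=W_{k-1}-W_k .
\]
Let $\varepsilon:=\Gamma/p_k=\theta(2+S/2)\le1/2$. Using $W_k\theta\le S$ and $b,b'\in\{1,\kappa\}$, we obtain
\begin{gather*}
X\ge(b+b')(1-2\theta)-S\theta\ge(b+b')(1-\varepsilon),\qquad 0\le Y\le b+S=\sqrt{\Lambda b},\\
Z=\frac\Lambda2+\frac{\Lambda(b-b')}{2(1+\kappa)}+2\Lambda\varepsilon=\frac{\Lambda b}{b+b'}+2\Lambda\varepsilon\ge\frac{\Lambda b}{b+b'}(1+2\varepsilon).
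\end{gather*}
Thus $X>0$ and $XZ\ge\Lambda b(1-\varepsilon)(1+2\varepsilon)\ge Y^2$, so the quadratic form is nonnegative.
\end{proof}

\begin{theorem}[Error Bound]\label{th:upper}
Assume that the weights have oscillation at most $\kappa$. Then for every $x_0\in\HH$ and $k=1,2,\ldots$, the iterates \eqref{method} satisfy
\begin{equation}\label{upper}
f_{\omega^{k-1}}(x_k)\le\frac{2\,d(x_0,C)^2}{(1+k/8)^{\beta(\kappa)}}\le\frac{16\,d(x_0,C)^2}{k^{\beta(\kappa)}} .
\end{equation}
\end{theorem}

\begin{proof}
Let $\mu_i:=\inf_k\omega_i^k$. By \eqref{osc}, we can write $\omega_i^k=\mu_ib_{i,k}$ with $b_{i,k}\in[1,\kappa]$. Put $b_{i,-1}:=1$. Fix $n\geq0$, take $v_{-1},\ldots,v_n$ from Lemma \ref{lem:hardy}, and let
\[
d_{i,k}:=d(x_k,C_i),\qquad y_{i,k}:=\sum_{j=0}^k(v_j-v_{j-1})d_{i,j}.
\]
Following \cite{ZG}, define $z_{-1}:=P_C(x_0)$ and $v_kz_k:=v_{k-1}z_{k-1}+(v_k-v_{k-1})x_k$. Then $v_k(x_k-z_k)=v_{k-1}(x_k-z_{k-1})$. By the convexity of the distance function and by induction, $v_k\,d(z_k,C_i)\le y_{i,k}$. Therefore \eqref{step} with $z=z_k$, multiplied by $v_k^2$, yields
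\[
\sum_i\mu_ib_{i,k}\big(v_k^2d_{i,k}^2+v_k^2d_{i,k+1}^2-2v_kd_{i,k}y_{i,k}\big)\le v_{k-1}^2\|x_k-z_{k-1}\|^2-v_k^2\|x_{k+1}-z_k\|^2 .
\]
We sum over $k=0,\ldots,n$. The right-hand sides add up to at most $d(x_0,C)^2$. On the left, the coefficient of $\mu_i$ is the sum \eqref{hardy} for the $i$-th set plus $b_{i,n}v_n^2d_{i,n+1}^2-d_{i,0}^2$. Consequently,
\[
v_n^2f_{\omega^n}(x_{n+1})\le d(x_0,C)^2+\sum_i\mu_id_{i,0}^2\le2\,d(x_0,C)^2,
\]
and \eqref{upper} follows from \eqref{vn}.
\end{proof}

\begin{remark}
Since the weights are arbitrary, they may depend on the iterates. If $r$ is finite and $\omega_i^k\ge\delta>0$, then $\beta(1/\delta)\ge\sqrt\delta$ and \eqref{upper} gives $\max_id(x_k,C_i)^2\le16\,\delta^{-1}d(x_0,C)^2\,k^{-\sqrt\delta}$.
\end{remark}

\section{Optimality of the Exponent}\label{sec:lower}

We first construct examples with a finite number of steps $N$. The number of cones and the bounds on their weights do not depend on $N$.

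\begin{proposition}\label{prop:finite}
Let $\kappa>1$, $\beta(\kappa)<\gamma<1$ and $0<\lambda\le1-1/\kappa$. There are numbers $\mu_1,\ldots,\mu_m>0$ with $\kappa\sum_i\mu_i\le\lambda$, and a constant $c>0$, with the following property. For infinitely many $N$ there are polyhedral cones $C_1,\ldots,C_m$ in a Euclidean space, weights $\omega_i^n\in[\mu_i,\kappa\mu_i]$, $0\le n<N$, and a point $x_0$ such that, for all $i$,
\begin{equation}\label{finite}
\|x_0\|^2\le N/c,\qquad d(x_0,C_i)\le2,\qquad d(x_N,C_i)^2\ge cN^{1-\gamma}.
\end{equation}
\end{proposition}

\begin{proof}
We construct a polygonal line, and then cones and weights which make the method follow it.

\emph{Step 1: parameters.} By \eqref{beta}, we can choose $p\in(0,1)$ and $0<q<(\sqrt\kappa-1)/(\sqrt\kappa+1)$ so that $q^2(1+p)>2(1-\gamma)$. For $t\in(0,1)$ put $s:=t^{-(1-\gamma)}$. Then $s>1$ and $ts<1$. We fix $t$ so close to $1$ that
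\begin{equation}\label{param}
q^2(s-p)\frac{1+pt}{1-pt}>(s-1)\frac{1+t}{1-t},\qquad ps\le1,\qquad s\Big(\frac{1+q}{1-q}\Big)^2<\kappa .
\end{equation}
This is possible because the two sides of the first inequality tend to $q^2(1+p)$ and $2(1-\gamma)$ as $t\to1$.

Given an integer $L\ge1$, let $\varphi_l:=1-q^2p^l$ for $0\le l\le L$, let $\varphi_l:=0$ for $l>L$, and put $\psi_l:=t^l(\varphi_{l+1}-s\varphi_l)$. Then
\begin{equation}\label{psi}
|\psi_l|\le st^l\quad\text{for all } l\geq0,\qquad\psi_l=q^2(s-p)(pt)^l-(s-1)t^l\quad\text{for } l<L.
\end{equation}
Hence, as $L\to\infty$, the function $\Psi(\theta):=\sum_{l\in\mathbb Z}\psi_{|l|}\cos l\theta$ tends uniformly to $q^2(s-p)\mathcal P_{pt}-(s-1)\mathcal P_t$, where
\[
\mathcal P_u(\theta)=\frac{1+u}{1-u}\Big(1+\frac{2u(1-\cos\theta)}{(1-u)^2}\Big)^{-1}
\]
is the Poisson kernel. The last factor is nonincreasing in $u$, so the limit is strictly positive by \eqref{param}. We fix $L$ so large that
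\begin{equation}\label{L}
c_0:=\min\Psi>0\qquad\text{and}\qquad(1-q)(1-t^2s)s^L\ge1 .
\end{equation}
Every finite section of the Toeplitz matrix $(\psi_{|j-k|})$ is then bounded from below by $c_0I$. The constants $c_1,c_2,c_3$ below depend only on $p,q,s,t$ and $L$.

\emph{Step 2: the polygonal line.} Let $h\ge1$ be a constant to be fixed later, let $J\ge1$ be an integer and put $h_k:=ht^{2(k-J)}$. Choose a basis $e_{-L},\ldots,e_{J-1}$ of $E:=\mathbb R^{J+L}$ with $\langle e_j,e_k\rangle=\psi_{|j-k|}$. Define the edges and the vertices by
\[
\Delta_k:=\sqrt{h_k}\,s^ke_k,\qquad a_j:=\sum_{l=-L}^{j-1}\Delta_l\quad(-L\le j\le J).
\]
For $0\le j\le J$ and $0\le k<J$, put
\[
F(j,k):=-\frac{\langle a_j,\Delta_k\rangle}{h_k},\qquad K(j,k):=s^{j+k}\big(1-q^2p^{|k+1-j|}\big),
\]
and let $W_k:=\{j\colon0\le j\le J,\ k+1-L\le j\le k+L\}$. We claim that
\begin{equation}\label{FK}
\begin{aligned}
F(j,k)&\le K(j,k)&&\text{for } j\in W_k,\text{ with equality for } j=k,\,k+1,\\
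F(j,k)&\le(1-q)s^{j+k}&&\text{for } j\notin W_k.
\end{aligned}
\end{equation}
For $l\le k$ we have $-\langle\Delta_l,\Delta_k\rangle/h_k=s^{k+l+1}\varphi_{k-l}-s^{k+l}\varphi_{k+1-l}$. Summing over $l$ and using $\varphi_{k+1+L}=0$, we get $F(j,k)=s^{j+k}\varphi_{k+1-j}$ for $j\le k+1$. This proves \eqref{FK} for these $j$. If $u:=j-k-1\ge1$, then
\[
F(j,k)=s^{2k}\Big(s(1-q^2)-\sum_{l=1}^u(ts)^l\psi_l\Big).
\]
For $u<L$, \eqref{psi} gives $-(ts)^l\psi_l\le(s-1)s^l$. Hence $F(j,k)\le s^{2k+1}(s^u-q^2)\le K(j,k)$, because $ps\le1$. For $u\ge L$, \eqref{psi} and \eqref{L} give $F(j,k)\le s^{2k+1}/(1-t^2s)\le(1-q)s^{j+k}$. This proves the claim.

\emph{Step 3: the normal vectors.} Equip the index set $\mathcal I:=\{-1,1\}^{L+1}$ with the probability $\{\pi_i\}$ under which the coordinates $\xi_0,\zeta_1,\ldots,\zeta_L$ are independent, $\EE\xi_0=0$ and $\EE\zeta_l=p$. Extend $\{\zeta_l\}$ periodically with period $L$ and let $\xi_j:=\xi_0\zeta_1\cdots\zeta_j$. Then $\EE\xi_j=0$, and $\EE[\xi_j\xi_l]=p^{|j-l|}$ whenever $|j-l|\le L$. The positive functions
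\[
d_j:=s^j(1+q\xi_j),\qquad w_k:=s^k(1-q\xi_{k+1})
\]
on $\mathcal I$ therefore satisfy $\EE w_k=s^k$ and $\EE[w_kd_j]=K(j,k)$ for $j\in W_k$.

The vectors $a_{-L+1},\ldots,a_J$ form a basis of $E$. For $0\le k<J$, define $\tilde\nu_k\colon\mathcal I\to E$ by $\langle\tilde\nu_k,a_j\rangle=d_j$ for $j\in W_k$ and $\langle\tilde\nu_k,a_j\rangle=0$ for all other $j$. Then $\langle\tilde\nu_k,e_l\rangle$ vanishes for $|l-k|>L$, and its absolute value never exceeds $2s/\sqrt{h_l}$. By \eqref{gram}, $\|\tilde\nu_k\|^2\le c_1/h_k$. Now let
\[
\nu_k:=\tilde\nu_k-s^{-k}\big(\EE[w_k\tilde\nu_k]+\Delta_k/h_k\big).
\]
This definition gives
\begin{equation}\label{nu1}
\EE[w_k\nu_k]=-\Delta_k/h_k\qquad\text{and}\qquad\|\nu_k\|^2\le c_2/h_k .
\end{equation}
Moreover, $\langle\nu_k,a_j\rangle$ equals $d_j-s^{-k}(K(j,k)-F(j,k))$ for $j\in W_k$, and $s^{-k}F(j,k)$ for the other $j\in\{0,\ldots,J\}$. By \eqref{FK},
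\begin{equation}\label{nu2}
\langle\nu_k,a_j\rangle\le d_j\quad\text{for } 0\le j\le J,\quad\text{with equality for } j=k,\,k+1 .
\end{equation}

\emph{Step 4: the cones and the weights.} For $i\in\mathcal I$, let
\[
g_i(x):=\max_{0\le k<J}\langle\nu_k(i),x\rangle,\qquad C_i^\pm:=\{(x,\sigma)\in E\times\mathbb R\colon g_i(x)\pm\sigma\le0\}.
\]
These are our $m=2^{L+2}$ cones. Put $\eta:=\lambda/\kappa$ and divide the segment $[a_k,a_{k+1}]$, $0\le k<J$, into $N_k:=\lceil h_k/\eta\rceil$ equal parts. Denote the successive division points by $z_0=a_0,z_1,\ldots,z_N=a_J$. If the step from $z_n$ to $z_{n+1}$ belongs to the $k$-th segment, let
\[
\nu_{i,n}:=\nu_k(i),\qquad\tau_{i,n}:=\langle\nu_k(i),z_n\rangle,\qquad\lambda_{i,n}:=\pi_i\,\frac{h_k}{N_k}\,\frac{w_k(i)}{\tau_{i,n}} .
\]
By \eqref{nu2}, $\tau_{i,n}=g_i(z_n)$, and this number lies between $d_k(i)$ and $d_{k+1}(i)$. By \eqref{nu1},
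\[
z_{n+1}=z_n-\sum_{i\in\mathcal I}\lambda_{i,n}\tau_{i,n}\nu_{i,n}.
\]
Since $(1-q)s^k\le\tau_{i,n}\le(1+q)s^{k+1}$ and $h_k\geq h$, we have
\[
\frac{\pi_i\eta}{1+1/h}\cdot\frac{1-q}{s(1+q)}\le\lambda_{i,n}\le\pi_i\eta\,\frac{1+q}{1-q}.
\]
By \eqref{param}, the upper bounds have sum at most $\lambda$, and the ratio of the two bounds is at most $\kappa$ when $h$ is large. We give each of the cones $C_i^\pm$ the weight $\lambda_{i,n}/2$. These weights are as required, with $\mu_i:=\pi_i\eta(1+q)/(2\kappa(1-q))$ for both cones.

\emph{Step 5: the orbit.} Start the method at $x_0:=(a_0,0)$. By Lemma \ref{lem:shadow} in the Appendix, $x_N=(y_N,0)$, where
\[
\|y_N-a_J\|^2\le2\sum_{n,i}\lambda_{i,n}\tau_{i,n}^2\|\nu_{i,n}\|^2\le2\sum_{k=0}^{J-1}h_ks^k\cdot2s^{k+1}\cdot\frac{c_2}{h_k}\le c_3s^{2J}.
\]
We fix $h$ so large that, in addition to the requirement of Step 4, $c_2\le h$ and $\sqrt{c_2c_3/h}\le(1-q)/2$. By \eqref{nu1} and \eqref{nu2}, we then have $\|\nu_{J-1}\|\le1$ and $\langle\nu_{J-1},y_N\rangle\ge(1-q)s^J/2$. The cone $C_i^\pm$ lies in the half-space with outer normal $(\nu_{J-1}(i),\pm1)$. Therefore
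\[
d(x_N,C_i^\pm)^2\ge\frac{(1-q)^2}{8}\,s^{2J}=\frac{(1-q)^2}{8}\,(t^{-2J})^{1-\gamma}.
\]
As $J\to\infty$, the number $N=\sum_kN_k$ stays between two positive multiples of $t^{-2J}$, and $\|a_0\|^2=\mathcal O(t^{-2J})$. Finally, $d(x_0,C_i^\pm)\le g_i(a_0)=d_0(i)\le2$. This proves \eqref{finite}.
\end{proof}

Under \eqref{osc}, any two of the functions $f_{\omega^k}$ agree up to the factor $\kappa$. The next theorem therefore shows that the exponent in \eqref{upper} cannot be increased.

\begin{theorem}[Optimal Exponent]\label{th:lower}
Let $\kappa>1$.
\begin{enumerate}[(i)]
\item For every $\alpha>\beta(\kappa)$ there are finitely many closed convex cones in $\ell^2$, weights with oscillation at most $\kappa$ and a starting point such that
\begin{equation}\label{lower}
\limsup_{k\to\infty}k^\alpha f_{\omega^0}(x_k)=\infty .
\end{equation}
\item There are countably many closed convex cones in $\ell^2$, weights with oscillation at most $\kappa$ and a starting point such that \eqref{lower} holds for all $\alpha>\beta(\kappa)$.
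\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $\gamma$ with $\beta(\kappa)<\gamma<\min\{\alpha,1\}$ and any $\lambda\in(0,1-1/\kappa]$. From Proposition \ref{prop:finite} take a sequence of examples, with spaces $\HH_\ell$, cones $C_{i,\ell}$, starting points $u_\ell$ and lengths $N_\ell$, such that
\[
N_\ell>\max\{2^\ell,N_{\ell-1}\}\qquad\text{and}\qquad cN_\ell^{1-\gamma}\ge64N_{\ell-1}^2,
\]
where $N_0:=0$. For $N_{\ell-1}\le n<N_\ell$, let $\omega^n$ be the $n$-th weight vector of the $\ell$-th example. Since $\omega_i^n\in[\mu_i,\kappa\mu_i]$, these weights satisfy \eqref{osc}; see Remark \ref{rem:complete}.

In $\HH_\ell$, compare the orbit of $u_\ell$ for these weights with its orbit in the $\ell$-th example. Every $T_\omega$ is nonexpansive and moves $u_\ell$ by at most $2$. After $N_{\ell-1}$ steps, both orbits are therefore within $2N_{\ell-1}$ of $u_\ell$. From then on until time $N_\ell$ they use the same weights, so they remain within $4N_{\ell-1}$ of each other. Hence at time $N_\ell$ the new orbit has squared distance at least $cN_\ell^{1-\gamma}/4$ from every $C_{i,\ell}$.

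Now let $\HH:=\bigoplus_\ell\HH_\ell$, $C_i:=\bigoplus_\ell C_{i,\ell}$ and $x_0:=\{\ell^{-1}N_\ell^{-1/2}u_\ell\}_{\ell=1}^\infty$. By \eqref{finite}, $x_0\in\HH$. The projections onto the cones $C_i$ act coordinatewise and are positively homogeneous. Thus $d(x_{N_\ell},C_i)^2\ge c\ell^{-2}N_\ell^{-\gamma}/4$, which implies \eqref{lower}.

(ii) For $\ell=1,2,\ldots$, carry out the construction in (i) with $\alpha=\beta(\kappa)+1/\ell$ and $\lambda=2^{-\ell}(1-1/\kappa)$, and rescale the starting point to have norm $2^{-\ell}$. Then join these examples as in Remark \ref{rem:join}.
\end{proof}

\section{Asymptotic Properties for Linear Subspaces}\label{sec:subspaces}

In this section the sets are closed linear subspaces $M_i$, and $U_k:=T_{\omega^{k-1}}\cdots T_{\omega^0}$. If $x_0\in Y_\omega$ for some $\omega$, then $P_M(x_0)=0$, so the error of the method is $\|x_k\|$.

\begin{theorem}[Polynomial Rate]\label{th:poly}
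Assume that the weights have oscillation at most $\kappa$. Let $x_0\in Y_{\omega^0}$ and, by \eqref{range}, write $x_0=Q_{\omega^0}^{1/2}y$. Then for $k=1,2,\ldots$, we have
\[
\|x_k-P_M(x_0)\|\le4\,\|y\|\,k^{-\beta(\kappa)/2}.
\]
\end{theorem}

\begin{proof}
We pass to adjoints, as is done for cyclic projections in \cite{RZ22}. The operator $U_k^*=T_{\omega^0}\cdots T_{\omega^{k-1}}$ performs $k$ steps of the method with the weights in reverse order. By Theorem \ref{th:upper},
\[
\|Q_{\omega^0}^{1/2}U_k^*z\|^2=f_{\omega^0}(U_k^*z)\le16\,k^{-\beta(\kappa)}\|z\|^2
\]
for all $z\in\HH$. It remains to note that $\|U_kQ_{\omega^0}^{1/2}\|=\|Q_{\omega^0}^{1/2}U_k^*\|$.
\end{proof}

By \eqref{range} and Douglas' range inclusion theorem \cite{Douglas}, $Y_\omega=Y_{\omega'}$ holds if and only if $f_\omega$ and $f_{\omega'}$ are bounded by multiples of each other. The weights themselves need not be comparable for this. It is thus natural to measure the variation of the weights by that of the proximity functions. The hypothesis of the next theorem covers, for instance, $|f_{\omega^k}-f_\omega|\le\rho f_\omega$ with any $\rho\in(0,1)$.

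\begin{theorem}[Exact Order]\label{th:exact}
Let $0<a<b\le2$ and $\beta:=\beta(b/a)$. Consider weights $\omega,\omega^0,\omega^1,\ldots$ such that
\begin{equation}\label{forms}
af_\omega\le f_{\omega^k}\le bf_\omega\qquad\text{for all } k.
\end{equation}
\begin{enumerate}[(i)]
\item If $x_0=Q_\omega^{1/2}y_0\in Y_\omega$, then $\|x_k\|\le c(a,b)\,\|y_0\|\,k^{-\beta/2}$ for all $k\ge1$.
\item There are countably many subspaces of a separable Hilbert space, weights satisfying \eqref{forms}, a point $x_0\in Y_\omega$ and $c>0$ such that $\|x_k\|\ge c\,k^{-\beta/2}$ for all $k\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $S:=\sqrt{ab}$, $D:=(\sqrt b-\sqrt a)^2$ and $\nu:=4S/D=\beta/(1-\beta)$. The positive constants $c_1,c_2,\ldots$ depend only on $a$ and $b$.

(i) Let $A:=Q_\omega$. By \eqref{forms}, all the operators $Q_{\omega^k}$ have the same kernel as $A$. Restricting them to its orthogonal complement, we may assume that $A$ is injective. Then \eqref{forms} means that $Q_{\omega^k}=A^{1/2}B_kA^{1/2}$, where $B_k$ is self-adjoint and $aI\le B_k\le bI$. We may also assume that $\|y_0\|=1$, and we consider only those $k$ for which $x_{k+1}\ne0$. Define
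\[
v_k:=A^{1/2}x_k,\qquad w_k:=B_kv_k,\qquad y_{k+1}:=y_k-w_k .
\]
Then $x_k=A^{1/2}y_k$. By \eqref{step} with $z=0$,
\begin{equation}\label{descent}
a\|v_k\|^2\le\|x_k\|^2-\|x_{k+1}\|^2 .
\end{equation}

Since $bA\le2I$, we can define
\[
\Pi:=(I-\tfrac a2A)^{1/2}(I-\tfrac b2A)^{1/2},\qquad
G:=\big((bI-\tfrac{ab}2A)^{1/2}-(aI-\tfrac{ab}2A)^{1/2}\big)^2 .
\]
By the functional calculus, $DI\le G\le DI+c_1A$, and $\Pi-I$ is the product of $A$ and an operator of norm at most $c_1$. Let
\[
\bar v_k:=v_k-\tfrac12Aw_k=\tfrac12A^{1/2}(x_k+x_{k+1}),\qquad e_k:=\Pi w_k-S\bar v_k,\qquad E_k:=\tfrac12\langle Gx_k,x_k\rangle .
\]
The bounds on $B_k$ give
\begin{align*}
0\ge\langle w_k-av_k,w_k-bv_k\rangle&=\big\langle(I-\tfrac a2A)w_k-a\bar v_k,\,(I-\tfrac b2A)w_k-b\bar v_k\big\rangle\\
&=\|e_k\|^2-\langle Gw_k,\bar v_k\rangle=\|e_k\|^2-(E_k-E_{k+1}).
\end{align*}
Moreover, $e_k=w_k-Sv_k+Ar_k$ for some $r_k$ with $\|r_k\|\le c_2\|v_k\|$. Since $Ay_k=v_k$ and $\langle y_k,v_k\rangle=\|x_k\|^2$, we obtain
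\begin{align*}
\|y_{k+1}\|^2&=\|y_k\|^2-2\langle y_k,e_k\rangle-2S\|x_k\|^2+2\langle v_k,r_k\rangle+\|w_k\|^2\\
&\le\|y_k\|^2+2\|y_k\|\sqrt{E_k-E_{k+1}}-\nu E_k+c_3\|v_k\|^2 .
\end{align*}
In view of \eqref{descent}, the numbers $V_k:=\|y_k\|^2+(c_3/a)\|x_k\|^2$ satisfy
\[
V_{k+1}\le V_k+2\sqrt{V_k(E_k-E_{k+1})}-\nu E_k\le V_k\Big(1+\frac{E_k-E_{k+1}}{\nu E_k}\Big)\le V_k\Big(\frac{E_k}{E_{k+1}}\Big)^{1/\nu}.
\]
We conclude as in the analysis of greedy algorithms \cite{DeVT,BK}. The sequence $V_kE_k^{1/\nu}$ is nonincreasing, so $u_k:=\|x_k\|^2$ satisfies $V_ku_k^{1/\nu}\le c_4$. As $u_k^2\le V_k\|v_k\|^2$, inequality \eqref{descent} yields
\[
u_k-u_{k+1}\ge c_5u_k^{2+1/\nu}=c_5u_k^{1+1/\beta}.
\]
By convexity, $u_{k+1}^{-1/\beta}\ge u_k^{-1/\beta}+c_5/\beta$. This proves (i).

(ii) Let $\HH:=L^2((0,\frac12),\lambda^{1-\beta}d\lambda)$ and let $A$ be the operator of multiplication by $\lambda$. For $k\ge1$ put
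\[
\mu_k:=1-\beta-k^{-1/2},\qquad z_k(\lambda):=e^{-Sk\lambda}\prod_{j=1}^{k-1}\Big(1+\frac{\mu_j}j\Big).
\]
The product is of exact order $k^{1-\beta}$, so $\|z_k\|^2$ is of exact order $k^{2-2\beta}k^{\beta-2}=k^{-\beta}$. Since $\beta<1$, each $z_k$ lies in $A^{1/2}(\HH)$. Let $v_k:=A^{1/2}z_k$ and $w_k:=A^{-1/2}(z_k-z_{k+1})$. In the variable $s=Sk\lambda$ we have
\[
k(z_k-z_{k+1})/z_k=s-\mu_k+\mathcal O\big((s+s^2)/k\big)
\]
uniformly in $s\ge0$. Consequently, $\langle w_k-av_k,w_k-bv_k\rangle$ is a positive multiple of
\[
\int_0^\infty\Big(\mu_k^2-\frac DS\,s(s-\mu_k)\Big)s^{-\beta}e^{-2s}\,ds+\mathcal O(1/k).
\]
After normalization, the measure $s^{-\beta}e^{-2s}ds$ has first moment $(1-\beta)/2$ and second moment $(1-\beta)(2-\beta)/4$. As $D/S=4(1-\beta)/\beta$, the integral is a fixed positive multiple of $\phi(\mu_k)$, where
\[
\phi(\mu):=\mu^2-\frac{(1-\beta)^2}{\beta}(2-\beta-2\mu).
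\]
We have $\phi(1-\beta)=0$ and $\phi'(1-\beta)>0$. Hence there is $k_0$ such that $\langle w_k-av_k,w_k-bv_k\rangle\le0$ for $k\ge k_0$. Equivalently,
\[
\|w_k-\tfrac{a+b}2v_k\|\le\tfrac{b-a}2\|v_k\| .
\]
A suitable multiple of a reflection is therefore a self-adjoint operator $R_k$ with $\|R_k\|\le\frac{b-a}2$ and $R_kv_k=w_k-\frac{a+b}2v_k$. The operators $A_k:=A^{1/2}(\frac{a+b}2I+R_k)A^{1/2}$ satisfy
\[
aA\le A_k\le bA\le I\qquad\text{and}\qquad z_{k+1}=z_k-A_kz_k .
\]

Every operator between $0$ and $I$ has the form $\sum_{j\ge1}2^{-j}P_j$ with orthogonal projections $P_j$: apply the functional calculus to the binary digits of a number in $[0,1]$. Expand $A$ and every $A_k$, $k\geq k_0$, in this way, and let $\{M_i\}$ list the kernels of all the projections that occur. Then $A=Q_\omega$ and $A_{k_0+k}=Q_{\omega^k}$ for suitable nonnegative weights, and these satisfy \eqref{forms}. The orbit of $x_0:=z_{k_0}\in Y_\omega$ is $x_k=z_{k_0+k}$, which proves (ii).
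\end{proof}

The weights in the last example do not satisfy \eqref{osc}. We now show that the exponent $1/2$ of Theorem \ref{int:poly} is lost under \eqref{osc} as well, however close $\kappa$ is to $1$.

\begin{theorem}[Hyperplanes]\label{th:hyper}
Let $1<\kappa\le2$. There are countably many hyperplanes in $\ell^2$, weights with oscillation at most $\kappa$ and a point $x_0\in Y_{\omega^0}$ such that
\[
\limsup_{k\to\infty}k^{\alpha}\|x_k\|=\infty,\qquad\text{where }\alpha:=\frac12-\frac{(\kappa-1)^2}{2000}.
\]
\end{theorem}

\begin{proof}
Put $\eta:=(\kappa-1)/20$ and $\sigma:=1+\eta^2$. Given integers $h,J\ge1$, let $h_k:=4^{J-k}h$. On $\mathcal I:=\{-1,1\}^J$, with the uniform probability and the coordinates $\varepsilon_0,\ldots,\varepsilon_{J-1}$, define $d_{-1}:=0$ and
\[
d_j:=\prod_{l<j}(1+\eta\varepsilon_l)\quad(0\le j\le J),\qquad
w_k:=d_k\Big(1-3\eta\varepsilon_k+\eta\sum_{l>k}4^{k-l}\varepsilon_l\Big)\quad(0\le k<J).
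\]
By independence, $\EE[w_k(d_{j+1}-d_j)]$ equals $1$ for $j=-1$, equals $\eta^2\sigma^j$ for $0\le j<k$, equals $-3\eta^2\sigma^k$ for $j=k$, and equals $4^{k-j}\eta^2\sigma^k$ for $j>k$. Hence there is a symmetric matrix $(\Gamma_{jk})_{j,k=-1}^{J-1}$ with
\[
\Gamma_{jk}=-h_k\,\EE[w_k(d_{j+1}-d_j)]\quad\text{for } k\ge0,\qquad\Gamma_{-1,-1}=3h_{-1}/\eta^2 .
\]
Let $m_j:=\sqrt{\Gamma_{jj}/3}$, so that $m_j^2=\eta^2h_j\sigma^j$ for $j\geq0$. The matrix $(\Gamma_{jk}/(m_jm_k))$ has diagonal entries $3$, and its other entries have absolute values at most $2^{-|j-k|}$. It is therefore bounded from below by $I$.

Choose a basis $\Delta_{-1},\ldots,\Delta_{J-1}$ of $\mathbb R^{J+1}$ with Gram matrix $\Gamma$ and put $a_j:=\sum_{l<j}\Delta_l$. Define $\nu\colon\mathcal I\to\mathbb R^{J+1}$ by $\langle\nu,a_j\rangle=d_j$ for $0\le j\le J$. Taking inner products with the $\Delta_j$ and using \eqref{gram}, we find that
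\begin{equation}\label{hyp}
\EE[w_k\nu]=-\frac{\Delta_k}{h_k},\qquad
\EE\|\nu\|^2\le\sum_{j=-1}^{J-1}\frac{\EE(d_{j+1}-d_j)^2}{m_j^2}\le\sum_{j=-1}^{J-1}\frac1{h_j}\le\frac1{3h}.
\end{equation}
Let $M_i:=\{\nu(i)\}^\perp$. Divide each segment $[a_k,a_{k+1}]$, $0\le k<J$, into $h_k$ equal parts, and denote the successive points by $z_0=a_0,\ldots,z_N=a_J$. For a step in the $k$-th segment, put
\[
\omega_i^n:=2^{-J}\|\nu(i)\|^2\,\frac{w_k(i)}{\langle\nu(i),z_n\rangle}.
\]
The last quotient lies between $(1-10\eta/3)/(1+\eta)\ge1/2$ and $(1+10\eta/3)/(1-\eta)\le2$. The ratio of these two bounds is at most $e^{9\eta}\le\kappa$. By \eqref{hyp}, the weights have sum at most $1/h$, and $z_{n+1}=T_{\omega^n}(z_n)$. Furthermore,
\[
f_{\omega^{N-1}}(z_N)\ge\tfrac12\EE d_J^2=\tfrac12\sigma^J,\qquad\|z_0\|^2=12\cdot4^Jh/\eta^2,\qquad N\ge4^J .
\]
Now reverse the order of the $N$ weight vectors and keep the weights constant afterwards. Taking adjoints and using $\log_4\sigma\ge\eta^2/2$, we see that the new weights satisfy
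\[
\|U_NQ_{\omega^0}^{1/2}\|^2\ge\frac{\eta^2}{24h}\Big(\frac\sigma4\Big)^J\ge\frac{\eta^2}{24h}\,N^{-1+(\kappa-1)^2/800}.
\]
For $\ell=1,2,\ldots$, choose first $h$ with $1/h\le2^{-\ell}(1-1/\kappa)$ and then $J$ so large that $N^\alpha\|U_NQ_{\omega^0}^{1/2}\|\ge\ell$. Join these examples as in Remark \ref{rem:join}, and give the remaining weight to a hyperplane as in Remark \ref{rem:complete}. The resulting operators are block diagonal, so $\sup_kk^\alpha\|U_kQ_{\omega^0}^{1/2}\|=\infty$. The uniform boundedness principle and \eqref{range} provide the point $x_0$.
\end{proof}

\begin{remark}\label{rem:open}
By Theorems \ref{th:poly} and \ref{th:hyper}, for $1<\kappa\le2$ the best exponent of the error for subspaces under \eqref{osc} lies between $\frac12-(\kappa-1)^2/32$ and $\frac12-(\kappa-1)^2/2000$. We do not know its exact value. In Theorem \ref{th:lower} (i) the number of cones depends on $\alpha$, and the best exponent for a prescribed finite number of convex sets also remains open.
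\end{remark}

\section{Appendix}

The following lemma was used in the proof of Proposition \ref{prop:finite}. It shows that the simultaneous projection method stays close to a subgradient orbit when the subgradients are short.

\begin{lemma}[Comparison Lemma]\label{lem:shadow}
Let $E$ be a Euclidean space and let $\mathcal I$ be a finite set. For $i\in\mathcal I$, let $\mathcal V_i\subset E$ be finite and nonempty, and put
\[
g_i(x):=\max_{\nu\in\mathcal V_i}\langle\nu,x\rangle,\qquad C_i^\pm:=\{(x,\sigma)\in E\times\mathbb R\colon g_i(x)\pm\sigma\le0\}.
\]
Suppose that
\[
z_{n+1}=z_n-\sum_{i\in\mathcal I}\lambda_{i,n}\tau_{i,n}\nu_{i,n},\qquad0\le n<N,
\]
where $\nu_{i,n}\in\mathcal V_i$, $\tau_{i,n}=\langle\nu_{i,n},z_n\rangle=g_i(z_n)\ge0$, $\lambda_{i,n}\ge0$ and $\sum_i\lambda_{i,n}\le1$. Run the method \eqref{method} from $(z_0,0)$, giving each of the cones $C_i^\pm$ the weight $\lambda_{i,n}/2$ at step $n$. Then the iterates have the form $(y_n,0)$ and
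\[
\|y_N-z_N\|^2\le2\sum_{n=0}^{N-1}\sum_{i\in\mathcal I}\lambda_{i,n}\tau_{i,n}^2\|\nu_{i,n}\|^2 .
\]
\end{lemma}

\begin{proof}
The reflection $\sigma\mapsto-\sigma$ interchanges $C_i^+$ and $C_i^-$. Hence the iterates stay in $E\times\{0\}$, and $\delta_i(y):=d((y,0),C_i^\pm)$ does not depend on the sign. Fix $n$ and omit it from $\lambda_{i,n}$, $\tau_{i,n}$ and $\nu_{i,n}$.

Since $(z_n,-\tau_i)\in C_i^+$, we have $\delta_i(z_n)\le\tau_i$. By Lemma \ref{lem:step} and the inequality $2\delta_i(y_n)\tau_i-\delta_i(y_n)^2\le\tau_i^2$,
\[
\|y_{n+1}-z_n\|^2\le\|y_n-z_n\|^2+\sum_i\lambda_i\big(\tau_i^2-\delta_i(y_{n+1})^2\big).
\]
The cone $C_i^+$ lies in the half-space with outer normal $(\nu_i,1)$, so $\langle\nu_i,y\rangle\le(1+\|\nu_i\|^2)^{1/2}\delta_i(y)$ for all $y\in E$. Therefore
\begin{align*}
2\langle y_{n+1}-z_n,z_n-z_{n+1}\rangle&=\sum_i\lambda_i\big(2\tau_i\langle\nu_i,y_{n+1}\rangle-2\tau_i^2\big)\\
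&\le\sum_i\lambda_i\big(\delta_i(y_{n+1})^2-\tau_i^2+\tau_i^2\|\nu_i\|^2\big).
\end{align*}
Finally, $\|z_n-z_{n+1}\|^2\le\sum_i\lambda_i\tau_i^2\|\nu_i\|^2$ by the Cauchy--Schwarz inequality. Adding the three estimates, we obtain
\[
\|y_{n+1}-z_{n+1}\|^2\le\|y_n-z_n\|^2+2\sum_i\lambda_i\tau_i^2\|\nu_i\|^2 ,
\]
and the lemma follows by summation over $n$.
\end{proof}

\end{document}
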